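# Pools versus Stages in Deterministic Competitive Group Testing: A Characterization up to a Constant Factor and One Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $n$ elements, an unknown number $d\ge 1$ are defective. They must be identified by error-free tests on subsets, called pools, which are carried out in stages of parallel tests. Damaschke and Sheikh Muhammad proved a lower bound on the number of stages of deterministic strategies with $f(d)\log n$ pools. We replace this bound by a characterization that holds for every $n$ and for arbitrary nondecreasing budgets $B(d)\ge d\log(4n/d)$ for pools and $S(d)$ for stages. It takes the form of an explicit recurrence that a pair of budgets passes or fails. If a deterministic strategy meets both budgets, then $(17B,S)$ passes. If $(B,S)$ passes, then there exists a deterministic strategy with $770B(d)$ pools and $S(d)$ stages, followed by one stage of individual tests. The pooling designs are obtained by the probabilistic method.

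We solve the recurrence for several families of budgets. With $O(d\log(4n/d))$ pools, we determine the optimal number of stages, including its second-order dependence on $n$, for all sufficiently large $d\le n$. With $d^\alpha\log n$ pools up to a constant factor, for fixed $\alpha>1$ and $n$ large compared to $d$, the optimum is $\log_\alpha\log d+O(1)$, which exceeds the earlier lower bound by an unbounded amount.

**Keywords:** competitive group testing, multistage strategies, adversary argument, entropy, list-disjunct matrices.

**AMS subject classification:** 68Q17, 68Q25, 68R05.

## 1 Background

In *group testing*, a set $X$ of $n$ elements contains an unknown subset $D$ of $d$ *defectives*. A searcher learns about $D$ by testing subsets of $X$, called *pools*. A pool is *positive* if it meets $D$ and *negative* otherwise. The tests are grouped into *stages*, and the pools of a stage may depend only on answers from earlier stages. All logarithms are to base 2 unless indicated otherwise.

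If $d$ is known, two stages suffice to come within a constant factor of the information-theoretic bound $\log\binom nd$ [10]. A *competitive* strategy [11] is not told $d$, but its cost is still measured against the true $d$. With unlimited adaptivity, the best competitive ratio is a constant, shown to lie between 1.31 and 1.452 in [14]. With randomization and a small failure probability, a constant number of stages is enough [6, 8].

Deterministic strategies with few stages behave differently. The main theorem of Damaschke and Sheikh Muhammad [6, Theorem 4] concerns strategies that use at most $f(d)\log n$ pools for all $d$ and $n$, where $f(d)\ge d$ is increasing. Its lower bound on the number of stages is the least $s$ such that $s$ applications of
$$k\mapsto k+s\,f(k)$$
lead from 1 to at least $d$. For linear $f$ this gives $\Omega(\log d/\log\log d)$. Repeatedly doubling a guess for $d$ takes $O(\log d)$ stages, and those authors conjectured that doubling is optimal up to a constant factor. Later work has treated multistage testing [9] and deterministic estimation of $d$ [3] when an upper bound on $d$ is supplied. We know of no published matching bounds for the general tradeoff. The question we address is:

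*Given a budget for pools and a budget for stages, both as functions of the unknown $d$, is there a deterministic strategy that meets both?*

We answer it for all nondecreasing budgets, up to a constant factor in the pools and one stage.

Three ingredients come from earlier work. The first is the adversary of [6], who reveals defectives in order to keep the searcher's knowledge simple. The second is that a fixed pool is informative only for defective sets of about one size. This principle underlies lower bounds for estimating $d$ [2, 7]. Bshouty [1] expressed it as a bounded sum of entropies, in work on randomized nonadaptive detection of some of the defectives, and our Lemma 5 is a version of his Lemma 5. The third is the use of random designs that leave few candidates. These are known as selectors [10] and list-disjunct matrices [4, 13], and the superselectors of [5] handle several set sizes at once. Our contribution is to show that the last two ingredients give matching bounds for a single stage, and that these bounds can be composed over any number of stages without accumulating a loss. All proofs are self-contained.

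## 2 Budgets and our Results

We assume $n\ge2$ and $D\neq\emptyset$. (One extra pool detects the empty case.) We write
$$[n]=\{1,\dots,n\},\qquad L=\lfloor\log n\rfloor,\qquad \ell=\log(4n),\qquad I(x)=x\log(4n/x).$$
On $(0,n]$ the function $I$ is increasing and $I(x)/x$ is decreasing. For $1\le x\le n$ we have $2x\le I(x)\le \ell x$.

**Definition 1** *A* pool budget *is a nondecreasing function $B:[n]\to\mathbb R$ with $B\ge I$. A* stage budget *is a nondecreasing function $S:[n]\to\{0,1,2,\dots\}$. A* $(B,S)$-strategy *is a deterministic strategy that identifies every nonempty $D\subseteq X$ as follows, where $d=|D|$. It performs at most $S(d)$* pooling stages *with arbitrary pools, and then a possibly empty* final stage *in which only single elements are tested. It uses at most $B(d)$ pools in total.*

The strategy decides from the previous answers when to begin the final stage. A strategy with $S(d)$ stages in the ordinary sense is a $(B,S)$-strategy with an empty final stage. Hence our lower bounds apply unchanged to ordinary stages, and our upper bounds cost one more ordinary stage.

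The condition $B\ge I$ loses at most a factor 3. Indeed, telling apart all nonempty sets of at most $d$ elements requires at least $d$ pools and at least $d\log(n/d)$ pools.

**Definition 2** *For budgets $B$ and $S$, let*
$$G(t)=|\{d\in[n]:B(d)<t\}|,\qquad M_i=|\{d\in[n]:S(d)<i\}|.$$
*For $i\ge1$ and $0\le v\le L$, define*
$$K_i(v)=\min\Big\{G(2^v),\ \max\{M_i,\ G(T_i(v))\}\Big\},\qquad T_i(v)=\sum_{j=0}^{v}K_{i+1}(j).\tag{1}$$
*For $i>S(n)$ we have $M_i=n$, so that (1) reads $K_i(v)=G(2^v)$. The other values follow by backward recursion. The pair $(B,S)$* passes *if $K_1(L)=0$.*

The meaning of (1) is as follows. Suppose that about $2^v$ candidates remain before stage $i$. Then $K_i(v)$ is the largest number of provably present defectives that is still too small for the searcher. With more than $G(2^v)$ of them, she can afford to test all candidates. With more than $M_i$ and more than $G(T_i(v))$, she is allowed another pooling stage and can afford about $T_i(v)$ pools in it.

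**Theorem 3** *Let $n\ge2$, let $B$ be a pool budget, and let $S$ be a stage budget.*

*(i) If a $(B,S)$-strategy exists, then $(17B,S)$ passes.*

*(ii) If $(B,S)$ passes, then a $(770B,S)$-strategy exists.*

The number of pooling stages is the same in both parts, and nothing is assumed about how $n$, $d$ and the budgets are related. We prove (i) in Section 3 and (ii) in Section 4. Section 5 derives the following consequences.

- For the budgets $aI(d)$, with any $a\ge1$, we find how many defectives $s$ pooling stages can handle, up to a constant factor in $a$, in the range $34aI(d)\le n$ (Theorem 10). A single strategy attains the bound for all $s$.

- With $O(I(d))$ pools, the optimal number of stages for at most $d$ defectives is
$$\frac{\log d}{\log\log d-\log\!\Big(1+\frac{\log(n/d)}{\log n}\,\log\log d\Big)+O(1)}$$
for all sufficiently large $d\le n$ (Corollary 11). In particular, the $\Omega(\log d)$ bound conjectured in [6] does not hold.

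- If $s\ge1$ pooling stages must suffice for all $d\le m$, where $m\le n^{1/3}$, then the best competitive ratio on these inputs is $\Theta(1+m^{1/s}/s)$ (Corollary 12).

- If $f(x)/x^\alpha$ is nondecreasing for a fixed $\alpha>1$, and $n$ is large compared to $f(d)$, then the factor $s$ in the operator of [6] can be replaced by a constant. The resulting bound is tight up to a constant factor in $f$ (Theorem 13).

- For some budgets, the bound obtained by fixing one adversary move per stage in advance misses an unbounded factor that (1) detects (Proposition 14).

We record the elementary facts about (1) that are used below. For $k\in[n]$,
$$k\le G(t)\iff B(k)<t,\qquad\qquad k\le M_i\iff S(k)<i.$$
The value $K_i(v)$ is nondecreasing in $v$. Since $B(d)\ge2d$, it satisfies $K_i(v)\le G(2^v)\le 2^{v-1}$. Finally,
$$\sum_{j=0}^{L}\min\{k,2^{j-1}\}\le I(k)\qquad(k\in[n]).\tag{2}$$
To see (2), note that the terms with $2^{j-1}\le k$ add up to less than $2k$. The other terms have $2k<2^j\le n$, so there are at most $\log(n/k)$ of them.

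## 3 A Lower Bound for Arbitrary Budgets

We first analyze one stage and then let an adversary use the result repeatedly. The adversary of [6] fixes the number of new defectives in a stage without looking at the pools. Ours inspects the pools and chooses a number for which they are poorly suited. Such a number exists because the pools needed for different numbers of defectives add up.

**Definition 4** *Fix a set $U\subseteq X$ and a family of pools. The* response vector *of $Z\subseteq U$ lists which pools meet $Z$. The* closure *$\mathrm{cl}(Z)$ consists of the elements of $U$ that lie in no pool disjoint from $Z$.*

The closure contains $Z$, grows with $Z$, and depends only on the response vector. All sets between $Z$ and $\mathrm{cl}(Z)$ have the same response vector. In the terminology of [6], the closure is the vertex set of the response hypergraph.

Let $\eta$ denote the binary entropy function.

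**Lemma 5** *For every $q\in[0,1]$ we have $\sum_{h=1,2,4,\dots}\eta(q^h)\le14$.*

**Proof.** We may assume $0<q<1$. By Jensen's inequality,
$$\eta(p)\le2\log\big(\sqrt p+\sqrt{1-p}\big)=\log\big(1+2\sqrt{p(1-p)}\big)\le3\sqrt{p(1-p)}.$$
Write $q^h=e^{-x}$. Then $\eta(q^h)\le3\min\{\sqrt x,e^{-x/2}\}$, and $x$ doubles from one term to the next. The terms with $x\le1$ contribute at most $3/(1-2^{-1/2})<10.3$. The others contribute at most $3\sum_{b\ge0}e^{-2^{b-1}}<3.4$. $\diamond$

**Lemma 6** *Consider $t$ pools and a set $U$ with $|U|\ge2^v$. Let $0\le h_0\le\dots\le h_v$ be integers whose sum exceeds $16t$. Then there are an index $j$ and a nonempty set $Z\subseteq U$ with $|Z|\le h_j$ and $|\mathrm{cl}(Z)|\ge2^j$.*

**Proof.** Suppose not. Take an arbitrary element of $U$, together with one element of $U$ from each pool that meets $U$. This set has at most $t+1$ elements and closure $U$. Hence $h_v\le t$.

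Let $h$ range over the powers of two with $1\le h\le h_v$, and put $r(h)=|\{j:h_j\ge h\}|$. A nonnegative integer is at most the sum of the powers of two that do not exceed it. Therefore
$$\sum_j h_j\le\sum_h h\,r(h).$$

Fix $h$ and let $j=v+1-r(h)$, so that $h_j\ge h$. Draw $h$ elements of $U$ independently and uniformly, and let $R$ be the response vector of the set drawn. Any given value of $R$ confines all $h$ elements to one closure, which by assumption has fewer than $2^j$ elements. So each value of $R$ has probability at most $2^{(j-v)h}$, and the entropy of $R$ is at least $h(r(h)-1)$.

A pool $Q$ is negative with probability $q_Q^h$, where $q_Q=1-|Q\cap U|/|U|$. Subadditivity of entropy gives
$$h(r(h)-1)\le\sum_Q\eta(q_Q^h).$$
We sum over $h$, apply Lemma 5 to each pool, and use $\sum_hh\le2h_v\le2t$. This yields $\sum_h h\,r(h)\le14t+2t$, a contradiction. $\diamond$

**Proof of Theorem 3(i).** Fix a $(B,S)$-strategy. Let $G,K_i,T_i$ refer to the pair $(17B,S)$, and suppose that $K_1(L)\ge1$. We show that for every $i\ge1$ there are sets $A\subseteq U\subseteq X$ and an integer $0\le v\le L$ such that:

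(a) $1\le|A|\le K_i(v)$ and $|U|\ge2^v$;

(b) on all inputs $D$ with $A\subseteq D\subseteq U$, the strategy begins with the same $i-1$ pooling stages and receives the same answers.

For $i>S(n)+1$ this is impossible, which gives the desired contradiction.

For $i=1$, take any one-element set $A$, together with $U=X$ and $v=L$. Now assume (a) and (b) for some $i$, and put $k=|A|$. From $k\le G(2^v)$ we get $17B(k)<2^v$. The set $A$ is itself one of the inputs in (b), so the next stage has $t\le B(k)$ pools.

This stage cannot be the final one. We have $|U\setminus A|>17B(k)-k\ge t$, so a final stage would leave some $x\in U\setminus A$ untested. The inputs $A$ and $A\cup\{x\}$ would then be indistinguishable.

The strategy therefore performs an $i$th pooling stage on input $A$. Hence $S(k)\ge i$, that is, $k>M_i$. By (a) and (1) it follows that $k\le G(T_i(v))$, that is, $T_i(v)>17B(k)$.

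For $0\le j\le v$ put $h_j=K_{i+1}(j)-\min\{k,K_{i+1}(j)\}$. This sequence is nonnegative and nondecreasing. By $K_{i+1}(j)\le2^{j-1}$ and (2),
$$\sum_j h_j\ge T_i(v)-I(k)>16B(k)\ge16t.$$
Lemma 6 provides $j$ and a nonempty $Z\subseteq U$ with $|Z|\le h_j$ and $|\mathrm{cl}(Z)|\ge2^j$. Since $h_j\ge1$, we have $k+h_j=K_{i+1}(j)$. Thus $A'=A\cup Z$, $U'=\mathrm{cl}(A')$ and $v'=j$ satisfy (a) and (b) for $i+1$. $\diamond$

Part (i) also holds for randomized strategies that are correct and meet both budgets with probability 1, called GS-GQ-C in [6]. There are only finitely many inputs, so some fixed outcome of the random choices works for all of them.

A simpler bound results if the adversary decides in advance to concede $w_i$ halvings of the candidate set in stage $i$. Equal values $w_i$ correspond to the adversary of [6].

**Corollary 7** *Suppose that a $(B,S)$-strategy exists. Let $d\in[n]$, let $s\ge0$ and $w_1,\dots,w_s\ge0$ be integers, and let $x_1,\dots,x_{s+1}\in[1,d]$ be reals with $x_1=1$. If*
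$$x_{i+1}\ge\frac{18B(\lfloor x_i\rfloor)}{w_i+1}\quad(1\le i\le s)\qquad\text{and}\qquad 34B(d)\,2^{w_1+\dots+w_s}\le n,$$
*then $S(d)>s$.*

**Proof.** Assume $S(d)\le s$ and consider (1) for $(17B,S)$. Put $v_i=L-w_1-\dots-w_{i-1}$ and $k_i=\lfloor x_i\rfloor$. Since $2^L>n/2$, we have $2^{v_i}>17B(d)$ for all $i\le s+1$. Hence $v_i\ge0$ and $G(2^{v_i})\ge d$.

We show $K_i(v_i)\ge k_i$ by backward induction. For $i=s+1$ this follows from $M_{s+1}\ge d$. For $i\le s$, note that $w_i+1\le L+1\le B(k_i)$. Thus
$$T_i(v_i)\ge(w_i+1)K_{i+1}(v_{i+1})>(w_i+1)(x_{i+1}-1)\ge17B(k_i),$$
so $G(T_i(v_i))\ge k_i$. Finally, $K_1(L)\ge1$ contradicts Theorem 3(i). $\diamond$

## 4 A Matching Strategy

The searcher needs a converse of Lemma 6. It suffices to take one random partition for each of the numbers $h_j$.

**Lemma 8** *Let $|U|\le2^{v+1}$, and let $0\le h_0\le\dots\le h_v$ be integers with $h_j\le2^{j-1}$ for all $j$. There is a family of at most $128\sum_jh_j$ pools contained in $U$ such that, for every $j$, every nonempty $Z\subseteq U$ with $|Z|\le h_j$ satisfies $|\mathrm{cl}(Z)|\le2^j$.*

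**Proof.** For each $j$ with $h_j\ge1$, assign every element of $U$ to one of $128h_j$ classes. All assignments are uniform and independent. The classes are the pools.

Fix $j$ with $h_j\ge1$, and put $y=2^{j-1}$ and $r=v-j+1$. If the assertion fails for $j$, there are disjoint sets $Z,Y\subseteq U$ with $|Z|\le h_j\le y$, $|Y|=y$ and $Y\subseteq\mathrm{cl}(Z)$.

Fix such a pair and condition on the classes of the elements of $Z$. In each of the $r$ partitions with index at least $j$, the set $Z$ meets at most a fraction $1/128$ of the classes. Every element of $Y$ must fall into one of these classes in each of these partitions. This has probability at most $128^{-ry}$.

For each of $Z$ and $Y$ there are at most $(e2^{v+1}/y)^y=(e2^{r+1})^y$ choices. So the assertion fails for $j$ with probability at most $(4e^2\,32^{-r})^y\le4e^2\,32^{-r}$. The sum of these bounds over $r\ge1$ is $4e^2/31<1$. $\diamond$

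The strategy applies this lemma with $h_j\ge K_{i+1}(j)$. Whatever number of candidates survives, the answers then prove that enough defectives are present to go on. We also enlarge the $h_j$ slightly, so that the available budget doubles between consecutive pooling stages. This keeps the total cost proportional to the budget of the last one.

**Proof of Theorem 3(ii).** Let $G,K_i,T_i$ refer to $(B,S)$. Before each stage, the searcher determines:

- the set $U$ of elements that have not appeared in a negative pool;
- the least integer $v\ge0$ with $|U|\le2^{v+1}$;
- the least size $k$ of a nonempty set consistent with all answers so far.

Every consistent set is contained in $U$, and $k\le d$. Before stage $i$ she maintains the invariant
$$k>K_i(v).$$
It holds for $i=1$, because $v\le L$ and $K_1(L)=0$.

If $B(k)\ge2^v$, she tests all elements of $U$ in the final stage. This identifies $D$ and takes at most $2B(d)$ pools.

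Otherwise $k\le G(2^v)$. The invariant and (1) then give $k>M_i$ and $k>G(T_i(v))$. Hence
$$i\le S(k)\le S(d)\qquad\text{and}\qquad T_i(v)\le B(k).$$
The first inequality shows that an $i$th pooling stage is permitted, and also that the strategy terminates.

Let $k^*=G(2B(k))$. Then $k\le k^*$ and $I(k^*)\le B(k^*)<2B(k)$. The searcher tests the pools of Lemma 8 for
$$h_j=\max\Big\{K_{i+1}(j),\ \min\{k^*,\lfloor2^{j-1}\rfloor\}\Big\}\qquad(0\le j\le v).$$
These numbers are nondecreasing and satisfy $h_j\le2^{j-1}$. By (2), their sum is at most $T_i(v)+I(k^*)\le3B(k)$. The stage therefore has at most $384B(k)$ pools.

Let $U',v',k'$ be the values after the stage. We claim that $k'>h_{v'}$. For $v'=0$ this holds because $h_0=0$. For $v'\ge1$ we have $|U'|>2^{v'}$. Every consistent nonempty set has closure $U'$, so by Lemma 8 it has more than $h_{v'}$ elements.

The claim gives $k'>K_{i+1}(v')$, which restores the invariant. It also shows that at least one of the following holds.

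- $k'>k^*$. Then $B(k')\ge2B(k)$.
- $k'>\lfloor2^{v'-1}\rfloor$. Then $B(k')\ge2k'\ge2^{v'}$, and the next stage is the final one.

So $B(k)$ at least doubles from each pooling stage to the next, and it never exceeds $B(d)$. The pooling stages use at most $768B(d)$ pools in total, and the final stage adds at most $2B(d)$. $\diamond$

## 5 Solving the Recurrence

We begin with multiples of the information-theoretic bound. Fix $a\ge1$, and for $s\ge1$ and $d\in[n]$ define
$$\lambda(d)=\max\Big\{0,\ \log\frac{n}{aI(d)}\Big\},\qquad\Phi(s,d)=\frac{a\,s\,\ell}{s+\lambda(d)}.$$
Here $\lambda(d)$ counts the halvings needed before individual tests become affordable. Since $\lambda(d)\le\ell-2$, we have $\Phi(s,d)\ge1$.

Put $P_1=1$, and $P_{i+1}=aI(P_i)$ as long as $P_i<n$. Let $\sigma\ge1$ be the first index with $P_{\sigma+1}\ge n$. The growth factor of this sequence shrinks as it approaches $n$. The next lemma shows that this costs only a constant factor per step on average.

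**Lemma 9** *For $1\le s<\sigma$ we have $P_{s+1}\ge(a\ell/33)^s$.*

**Proof.** Put $z_j=\log(4n/P_{s+1-j})$ for $0\le j\le s$. Then $z_0>2$, $z_s=\ell$, and $z_j=z_{j-1}+\log(az_j)$. In particular $j+2\le z_j\le\ell$.

Concavity gives $\log(a(r+1))\ge(r/s)\log(a(s+1))$ for $0\le r\le s$. With $W=z_0+s\log(a(s+1))$ we obtain
$$z_j\ge z_0+\sum_{r=1}^j\log(a(r+1))\ge\frac{j^2}{2s^2}\,W.$$
On the other hand, $\log x\le0.54x$ for all $x>0$, so
$$\ell\le z_0+s\log(a\ell)=W+s\log\frac{\ell}{s+1}\le W+0.54\,\ell.$$
Hence $z_j\ge0.23\,\ell\,(j/s)^2$. Using $s!\ge(s/e)^s$, we conclude that
$$P_{s+1}=\prod_{j=1}^saz_j\ge(0.23\,a\ell/e^2)^s\ge(a\ell/33)^s.\qquad\diamond$$

**Theorem 10** *Let $n\ge2$ and $a\ge1$.*

*(i) Let $s\ge1$ and $d\in[n]$ satisfy $34aI(d)\le n$ and $d\ge(128\,\Phi(s,d))^s$. If a $(B,S)$-strategy exists with $B(k)\le aI(k)$ for all $k\le d$, then $S(d)>s$.*

*(ii) There is a $(1540\,aI,S)$-strategy such that $S(d)\le s$ for all $s\ge1$ and $d\in[n]$ with $d\le(\Phi(s,d)/264)^s$.*

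Multiplying $a$ by a factor $c\ge1$ multiplies $\Phi$ by at least $c$. The two parts therefore match up to a constant factor in $a$.

**Proof.** (i) Let $\mu=\lambda(d)-\log34\ge0$ and $w=\lfloor\mu/s\rfloor$. Then $s+\lambda(d)\le6.1s+\mu\le7.1s(w+1)$, and hence $18a\ell/(w+1)\le128\,\Phi(s,d)$. Also $34B(d)2^{sw}\le34aI(d)2^\mu=n$. Since $B(k)\le a\ell k$ for $k\le d$, Corollary 7 applies with $w_i=w$ and $x_i=(128\,\Phi(s,d))^{i-1}$.

(ii) Let $d_s$ be the largest $d\in[n]$ with $d\le(\Phi(s,d)/264)^s$, or 0 if there is none. If $d$ satisfies this inequality for $s$, it also does for $s+1$, because the base is at least 1 and is nondecreasing in $s$. Thus $d_s$ is nondecreasing.

Let $S(d)$ be the least $s\ge1$ such that $d\le d_s$ or $s=\sigma$. This budget has the required property. It satisfies $M_1=0$, and $M_{s+1}=d_s$ for $1\le s<\sigma$. By Theorem 3(ii), it suffices to show that $(2aI,S)$ passes. For this pair,
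$$0<x\le n\ \text{ and }\ t\le2aI(x)\quad\Longrightarrow\quad G(t)\le x.\tag{3}$$

Put $\theta_s=s/(s+\lambda(d_s))$, with $\theta_s=1$ if $d_s=0$, and put $\rho_s=1-\theta_s/2$. For $1\le i\le\sigma+1$ define
$$\kappa_i(v)=\frac{P_i}{2}\Big(2^{v-L}+\sum_{s=1}^{\sigma-1}2^{-s}\,\theta_s^{\,i-1}\rho_s^{\,L-v}\Big).$$
Then $0<\kappa_i(v)<P_i$. We prove $K_i(v)\le\kappa_i(v)$ by backward induction. For $i=1$ this gives $K_1(L)<1$, as required.

For $i=\sigma+1$ we have $K_i(v)\le2^{v-1}\le\kappa_i(v)$, since $P_{\sigma+1}\ge2^L$.

Let $i\le\sigma$. We sum geometric series, using $1/(1-\rho_s)=2/\theta_s$, and obtain
$$T_i(v)\le\sum_{j\le v}\kappa_{i+1}(j)\le2\,\frac{P_{i+1}}{P_i}\,\kappa_i(v)=2a\log(4n/P_i)\,\kappa_i(v)\le2aI(\kappa_i(v)).$$
By (3), $G(T_i(v))\le\kappa_i(v)$. It remains to prove $\min\{G(2^v),M_i\}\le\kappa_i(v)$. This is trivial if $M_i=0$.

Otherwise $i=s+1$ with $1\le s<\sigma$, and $M_i=d_s\ge1$. Write $\lambda=\lambda(d_s)$. By Lemma 9,
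$$d_s\le(a\ell\theta_s/264)^s\le8^{-s}\theta_s^sP_{s+1}.$$
The term with index $s$ in $\kappa_i(v)$ is therefore at least $2^sd_s\rho_s^{L-v}$. Convexity gives $\rho_s\ge2^{-\theta_s}$, and $\theta_s\lambda\le s$, so $\rho_s^\lambda\ge2^{-s}$. Hence
$$\kappa_i(v)\ge d_s\,\rho_s^{\,L-v-\lambda}.$$
If $L-v\le\lambda$, the right side is at least $d_s=M_i$. If $L-v>\lambda$, it is at least $x:=d_s2^{\lambda+v-L}$, because $\rho_s\ge1/2$. In this case $x<d_s$, and
$$2aI(x)\ge2aI(d_s)\,2^{\lambda+v-L}\ge2n\,2^{v-L}\ge2^v.$$
So $G(2^v)\le x\le\kappa_i(v)$ by (3). $\diamond$

For constant $a$ we can solve for $s$. In the next corollary, stages are counted in the ordinary sense, and "sufficiently large" does not depend on $n$.

**Corollary 11** *Let*
$$\psi=\log\log d-\log\Big(1+\frac{\log(n/d)}{\log n}\log\log d\Big).$$
*There are a constant $c$ and, for each $n$, a deterministic strategy with $O(I(d))$ pools that uses at most $\log d/(\psi-c)$ stages for all sufficiently large $d\le n$.*

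*Conversely, for every fixed $a\ge1$ there is a constant $c'$ such that the following holds for all sufficiently large $d\le n$. Every deterministic strategy with pool budget $aI$ uses at least $\log d/(\psi+c')$ stages on some input with at most $d$ defectives.*

**Proof.** We have $\psi=(1-o(1))\log\log d$, uniformly in $n\ge d$. For fixed $a$,
$$\tfrac12\log(n/d)-O(1)\le\lambda(d)\le\log(n/d),$$
so $s+\lambda(d)=\Theta(s+\log(n/d))$. If $s$ is within a factor 2 of $\log d/\log\log d$, it follows that
$$\frac{\log d}{\Phi(s,d)}=\Theta\Big(\frac{\log d}{\log n}+\frac{\log(n/d)}{\log n}\log\log d\Big)=\Theta\Big(1+\frac{\log(n/d)}{\log n}\log\log d\Big).$$
The last step uses $\log d+\log(n/d)=\log n$. Thus $\log\Phi(s,d)=\psi+O(1)$.

Now apply Theorem 10(ii) with $a=1$ and $s=\lceil\log d/(\psi-c_0)\rceil$, and Theorem 10(i) with $s=\lfloor\log d/(\psi+c_0)\rfloor$. Here $c_0$ is a sufficiently large constant, which in the second case depends on $a$. Rounding and the final stage change the count by $O(1)$, which is absorbed by increasing the constant in the denominator.

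Part (i) needs $34aI(d)\le n$. This holds for $d\le n/c_1$, where $c_1$ depends only on $a$. For larger $d$ we use the lower bound for $\lfloor n/c_1\rfloor$, which changes $\log d$ and $\psi$ by $O(1)$. $\diamond$

So the denominator is $\log\log d-\log\log\log d+O(1)$ for $d\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$. It becomes $\log\log d+O(1)$ once $\log(n/d)=O(\log n/\log\log n)$.

We next fix the number of stages and optimize the number of pools. This quantifies Corollary 6 of [6].

**Corollary 12** *Let $1\le m\le n^{1/3}$ and $s\ge1$ be integers. Consider the strategies that perform at most $s$ pooling stages whenever $d\le m$. The least $R$ such that one of them uses at most $R\cdot I(d)$ pools for all $d\le m$ is $\Theta(1+m^{1/s}/s)$, with absolute constants.*

**Proof.** We always have $\Phi(s,d)\ge\frac a2\min\{s,\ell\}$. For $a=528(1+m^{1/s}/s)$ this gives $\Phi(s,d)/264\ge m^{1/s}$; when $s>\ell$, use $m^{1/s}\le2$. Theorem 10(ii) yields the upper bound.

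The information-theoretic bound gives $R\ge1/3$, which settles the lower bound for bounded $n$. Let $n$ be large and put $a=\max\{1,R\}$. We may assume $a\le\sqrt n$, since otherwise $a\ge m^{1/s}/s$. Then $aI(m)\le n^{5/6}\ell$. Hence $34aI(m)\le n$ and $\lambda(m)=\Omega(\ell)$, so $\Phi(s,m)=O(as)$. Theorem 10(i) gives $m<(128\,\Phi(s,m))^s$, and therefore $a=\Omega(m^{1/s}/s)$. $\diamond$

For budgets that grow faster than linearly, the adversary does best to concede most in the early stages.

**Theorem 13** *Let $\alpha>1$, and let $f:[1,\infty)\to[1,\infty)$ be such that $f(x)/x^\alpha$ is nondecreasing. For $c\ge2$, let $N_c(d)$ be the least $s\ge1$ such that $s$ applications of $x\mapsto cf(x)$ lead from 1 to at least $d$.*

*(i) If $34f(d)\ell\le\sqrt n$, then every $(f\ell,S)$-strategy has $S(d)\ge N_c(d)$, where $c=288\cdot2^{1/(\alpha-1)}$.*

*(ii) For every $n\ge2$ there is a $(1540f\ell,N_2)$-strategy.*

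**Proof.** In each part, let $y_1=1$ and $y_{i+1}=cf(y_i)$, with $c=2$ in part (ii).

(i) Put $s=N_c(d)-1$, so that $y_{s+1}\le d$. Take $w_i=\lfloor2^{-i-3}\ell\rfloor$. Their sum is at most $\ell/8\le\frac12\log n$, which gives the last condition of Corollary 7. The other inequalities there hold for $x_1=1$ and $x_{i+1}=144\cdot2^if(x_i)$. It remains to check that $x_i\le d$ for $i\le s+1$.

Let $\gamma=1/(\alpha-1)$, so that $\alpha\gamma=\gamma+1$. We claim that $x_i\le2^{-\gamma(i-1)}y_i$. This is clear for $i=1$. If it holds for $i$, then $f(x_i)\le(x_i/y_i)^\alpha f(y_i)$, and so
$$x_{i+1}\le144\cdot2^{\,i-(\gamma+1)(i-1)}f(y_i)=2^{-\gamma i}y_{i+1}.$$
Thus $x_i\le y_i\le d$, and Corollary 7 gives $S(d)>s$.

(ii) Consider (1) for $(2f\ell,N_2)$. We have $M_1=0$ and $M_i\le y_i$. For $i>N_2(n)$ we have $K_i(v)\le n\le y_i$. If $K_{i+1}(j)\le y_{i+1}$ for all $j$, then
$$T_i(v)\le(L+1)y_{i+1}\le2f(y_i)\ell,$$
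so $G(T_i(v))<y_i$. By backward induction, $K_i(v)\le y_i$ for all $i$, and $K_1(L)<1$. Theorem 3(ii) completes the proof. $\diamond$

For $f(x)=x^\alpha$ we have $\log y_{s+1}=\frac{\alpha^s-1}{\alpha-1}\log c$. Both bounds are then $\log_\alpha\log d+O(1)$ for $d\ge2$, with a constant depending on $\alpha$. By comparison, $s$ applications of the operator of [6] reach at least $s^{\alpha^{s-1}}$. The lower bound of [6] is therefore $\log_\alpha\log d-\omega(1)$, and it is not tight even up to a constant factor in $f$.

The lower bounds of this section have so far used only Corollary 7. Our last example shows that, for general budgets, the full sum in (1) is needed.

**Proposition 14** *Let $n=2^L$, $h=\lfloor\sqrt n\rfloor$, and $B(d)=\max\{h,\ I(d),\ 4n\,2^{-h/d}\}$. For every constant $c\ge1$ and all sufficiently large $L$, there is no $(cB,1)$-strategy. However, the numerical conditions of Corollary 7 cannot be met for $B$ with any $s\ge1$.*

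**Proof.** Consider (1) for $(17cB,1)$, and let $b=1+\lceil\log(68c)\rceil$. For $0\le w\le L/4$ and $d=\lfloor h/(w+b)\rfloor$ we have
$$17c\cdot4n\,2^{-h/d}<2^{L-w}.$$
For large $L$ we also have $17c\max\{h,I(d)\}\le17ch\ell<2^{L-w}$. Hence
$$K_2(L-w)=G(2^{L-w})\ge\lfloor h/(w+b)\rfloor,$$
and so $T_1(L)=\Omega(h\log L)$. For large $L$, both $T_1(L)$ and $2^L$ exceed $17cB(1)=17ch$. Thus $K_1(L)\ge1$, and Theorem 3(i) excludes a $(cB,1)$-strategy.

Corollary 7 with $s\ge1$ would require $d\ge x_2\ge18h/(w_1+1)$. Its last condition implies $136\cdot2^{-h/d}\le2^{-w_1}$, and hence $d\le h/(w_1+7)$. These requirements are incompatible. $\diamond$

## 6 Some Discussion and Open Questions

Theorem 3 is exact in the number of pooling stages, but for ordinary strategies it leaves a gap of one stage. Closing this gap for all budgets would settle a classical problem. A design lets the searcher finish in its single stage whenever $d\le m$ exactly if every such defective set equals its closure, that is, if the design is $m$-disjunct. For large $n$, the optimal size of such designs lies between $\Omega(m^2\log n/\log m)$ [12] and $O(m^2\log n)$. To our knowledge its order is still unknown.

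We have not optimized the constants 17 and 770. Since both come from the analysis of a single stage, sharper versions of Lemmas 6 and 8 would improve them directly.

The recurrence needs only $O((S(n)+1)\log n)$ evaluations of $G$ and $M_i$. The strategy, however, is an existence result, and we make no claim about its running time. It would be useful to have explicit designs as in Lemma 8, together with an efficient way to obtain the lower bound $k$ from the answers.

Finally, our adversary relies on both budgets being guaranteed. Theorem 3(i) does not apply to strategies that meet a budget only in expectation or that may fail, and we leave a comparable characterization for them open.

## References

[1] N.H. Bshouty, A tight scale-locality bound for partial detection in non-adaptive group testing, arXiv:2608.11858 (2026).

[2] N.H. Bshouty, T.-M. Cheung, G. Harcos, H. Hatami, A. Ostuni, A tight lower bound on non-adaptive group testing estimation, *Discr. Appl. Math.* 366 (2025) 1–15.

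[3] N.H. Bshouty, C.A. Haddad-Zaknoon, Optimal deterministic group testing algorithms to estimate the number of defectives, arXiv:2009.02520 (2020).

[4] M. Cheraghchi, Noise-resilient group testing: Limitations and constructions, arXiv:0811.2609 (2008).

[5] F. Cicalese, U. Vaccaro, Superselectors: Efficient constructions and applications, arXiv:1010.1024 (2010).

[6] P. Damaschke, A. Sheikh Muhammad, Competitive group testing and learning hidden vertex covers with minimum adaptivity, *Discr. Math. Algorithms Appl.* 2 (2010). Preliminary version in *FCT 2009*, *LNCS* 5699, pp. 84–95.

[7] P. Damaschke, A. Sheikh Muhammad, Bounds for nonadaptive group tests to estimate the amount of defectives, *Discr. Math. Algorithms Appl.* 3 (2011).

[8] P. Damaschke, A. Sheikh Muhammad, Randomized group testing both query-optimal and minimal adaptive, *SOFSEM 2012*, pp. 214–225.

[9] P. Damaschke, A. Sheikh Muhammad, E. Triesch, Two new perspectives on multi-stage group testing, *Algorithmica* 67 (2013).

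[10] A. De Bonis, L. Gąsieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, *SIAM J. Comp.* 34 (2005) 1253–1270.

[11] D.Z. Du, F.K. Hwang, Competitive group testing, *Discr. Appl. Math.* 45 (1993) 221–232.

[12] A.G. D'yachkov, V.V. Rykov, Bounds on the length of disjunctive codes, *Problems of Information Transmission* 18 (1982) 166–171.

[13] P. Indyk, H.Q. Ngo, A. Rudra, Efficiently decodable non-adaptive group testing, *SODA 2010*.

[14] R. Scheidweiler, E. Triesch, Upper and lower bounds for competitive group testing, arXiv:2012.02630 (2020).
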